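\documentclass[twoside]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{indentfirst}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ve}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\wsto}{\overset{*}{\rightharpoonup}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\sc Approximate Controllability of Stackelberg--Nash Strategies with Arbitrary Weights for Heat Equations with Smooth Lipschitz Nonlinearities}
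\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study hierarchic control of the operator $u_t-\Delta u+F(x,t,u,\nabla u)$ in an arbitrary domain of $\R^N$, where $F$ is of class $C^2$ in $(u,\nabla u)$, vanishes at the origin and has bounded first and second derivatives. The followers act on sets of finite measure and have terminal costs with arbitrary weights. If $F$ is nonlinear and $N\ge4$, their targets are assumed to lie in $L^2\cap L^q$ for some $q>N/2$. We prove that the final states of Nash equilibria are dense in $L^2$, with no smallness condition and without assuming that equilibria exist. Although the costs need not be convex, the leader makes the followers' game almost linear by forcing the state to oscillate. For bounded perturbations of a linear equation and almost all weights, the leader can also make the equilibrium unique. Examples for the heat equation show that existence and uniqueness can fail, and that the condition on the followers' regions cannot be omitted.
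\end{abstract}

\section{Introduction and main results}\label{s1}

When several agents act on one diffusion process, each with an objective of its own, a control problem becomes a game. In the hierarchic approach of Lions \cite{L} and of D\'iaz and Lions \cite{DL}, one agent, the leader, moves first and tries to steer the state. The others, the followers, reply with a Nash equilibrium. Controllability results for this scheme usually require the followers to be weak enough for their game to have exactly one equilibrium, whatever the leader does. The purpose of this article is to remove that requirement, for linear and for semilinear equations.

We work in the following setting. Let $\Omega\subset\R^N$ be a connected open set, bounded or not, with no regularity assumption on its boundary. Let $T>0$ and $Q=\Omega\times(0,T)$. Let $\cO\subset\Omega$ be a nonempty open set and let $\cO_1,\dots,\cO_n\subset\Omega$ be measurable. All functions are real valued, and $\|\cdot\|_r$ is the norm of $L^r(\Omega)$. For $u_0\in L^2(\Omega)$, the state $u=u(f,\bw)$ solves
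\begin{equation}\label{state}
\left|\begin{array}{l}
\displaystyle u_t-\Delta u+F(x,t,u,\nabla u)=f\chi_{\cO}+\sum_{i=1}^n w_i\chi_{\cO_i}\quad\text{in }Q,\\[4pt]
u=0\quad\text{on }\partial\Omega\times(0,T),\qquad u(0)=u_0\quad\text{in }\Omega .
\end{array}\right.
\end{equation}
The leader chooses $f\in L^2(\cO\times(0,T))$, and the $i$-th follower chooses $w_i\in\cH_i=L^2(\cO_i\times(0,T))$. Controls are extended by zero to $Q$. We write $\bw=(w_1,\dots,w_n)\in\cH=\prod_i\cH_i$. For $h\in\cH_i$, the vector $\bw+h$ is obtained from $\bw$ by replacing $w_i$ with $w_i+h$.

Given weights $\alpha_i>0$, functions $\rho_i\in L^\infty(\Omega)$ and targets $u_i^T\in L^2(\Omega)$, the cost of the $i$-th follower is
\begin{equation}\label{cost}
J_i(f,\bw)=\frac12\|w_i\|_{\cH_i}^2+\frac{\alpha_i}{2}\big\|\rho_i\,(u(T)-u_i^T)\big\|_2^2 .
\end{equation}
We call $\bw$ a \emph{Nash equilibrium for $f$} if
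\begin{equation}\label{nash}
J_i(f,\bw)\le J_i(f,\bw+h)\qquad\text{for all }h\in\cH_i,\quad i=1,\dots,n .
\end{equation}
If each $J_i$ is only stationary with respect to $w_i$, then $\bw$ is called a \emph{quasi-equilibrium}. The two notions agree for linear equations. For nonlinear $F$ the costs need not be convex, and \eqref{nash} is the stronger requirement.

We address two problems.

\medskip
\noindent\textbf{$\bullet$ Problem 1.} Given $y\in L^2(\Omega)$ and $\ve>0$, find a leader control $f$ and a Nash equilibrium $\bw$ for $f$ such that $\|u(T)-y\|_2<\ve$.

\smallskip
\noindent\textbf{$\bullet$ Problem 2.} Do this in such a way that $f$ has no other Nash equilibrium.
\medskip

D\'iaz and Lions \cite{DL} treated linear equations in bounded domains; see also \cite{D}, and \cite{GMR} for the Stokes system. De Jesus and de Menezes \cite{JM}, whose paper is our starting point, treated $\Omega=\R^N$ and $F=a(x,t)u+b(x,t)\cdot\nabla u$, with bounded disjoint control regions and a common target $u_i^T=u^T$. Their main theorem states that the final states are dense \emph{provided that} the leader controls have unique Nash equilibria. In \cite{DL} and \cite{JM} this hypothesis is verified by the Lax--Milgram lemma, under a smallness condition involving $\alpha_i$ and $\rho_i$.

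Much of the later work follows Araruna, Fern\'andez-Cara and Santos \cite{AFS}; see for instance \cite{AFGS,DKDZ,LY,CSSV}. There the followers track targets distributed in time and the leader seeks exact controllability to trajectories. This is a different problem, and those results are not contained in ours. They too assume that the followers' controls are sufficiently expensive, which in the normalization \eqref{cost} means that the $\alpha_i$ are small. For semilinear equations the same assumption is used a second time, to show that a quasi-equilibrium is an equilibrium \cite{AFS,DKDZ,LY}. We know of no earlier Stackelberg--Nash controllability theorem for semilinear heat equations that yields equilibria in the sense of \eqref{nash} for arbitrary weights.

Our assumptions are the following.
\begin{itemize}
\item[(H1)] The sets $\cO_1,\dots,\cO_n$ have finite measure.
\item[(H2)] $F(x,t,\sigma)$ is measurable in $(x,t)\in Q$ and of class $C^2$ in $\sigma\in\R^{N+1}$. Moreover $F(x,t,0)=0$, and the derivatives in $\sigma$ satisfy $|DF|\le M$ and $|D^2F|\le M$ for some constant $M$.
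\item[(H3)] Either $F$ is linear in $\sigma$, or $u_1^T,\dots,u_n^T\in L^q(\Omega)$ for some $q\in[2,\infty)$ with $q>N/2$.
\end{itemize}
Condition (H3) always holds when $N\le3$. The main result solves Problem 1.

\begin{theorem}\label{main}
Assume {\rm(H1)--(H3)}, and let $\alpha_i>0$ and $\rho_i\in L^\infty(\Omega)$ be arbitrary. For every $y\in L^2(\Omega)$ and $\ve>0$ there are $f\in C_c^\infty(\cO\times(0,T))$ and a Nash equilibrium $\bw$ for $f$ such that the solution of \eqref{state} satisfies $\|u(T)-y\|_2<\ve$. The equilibrium is strict:
\begin{equation}\label{strict}
J_i(f,\bw+h)\ge J_i(f,\bw)+\tfrac14\|h\|_{\cH_i}^2\qquad\text{for all }h\in\cH_i,\quad i=1,\dots,n.
\end{equation}
\end{theorem}

For linear $F$ and $\Omega=\R^N$, this is the conclusion of \cite[Theorem 1.1]{JM} without its hypothesis on the equilibria.

For Problem 2, let $A_0\in L^\infty(Q)^{N+1}$. The \emph{homogeneous game} of $A_0$ is the game \eqref{state}--\eqref{nash} with $F=A_0(x,t)\cdot\sigma$, $u_0=0$, $f=0$ and all $u_i^T=0$. We say that $(\alpha_1,\dots,\alpha_n)$ is \emph{resonant} for $A_0$ if this game has a nonzero Nash equilibrium.

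\begin{theorem}\label{uniq}
Assume {\rm(H1)--(H3)}, and suppose that $F(x,t,\sigma)-A_0(x,t)\cdot\sigma$ is bounded for some $A_0\in L^\infty(Q)^{N+1}$. If the weights are not resonant for $A_0$, then $f$ and $\bw$ in Theorem \ref{main} can be chosen so that $\bw$ is the only Nash equilibrium for $f$. The resonant weights form a relatively closed subset of $(0,\infty)^n$ of Lebesgue measure zero, which is empty if $\rho_1=\dots=\rho_n$.
\end{theorem}

For example, Theorem \ref{uniq} covers $F=au+b\cdot\nabla u+c\sin u$ with bounded coefficients of any size. The last result shows that resonance does occur and that (H1) cannot be omitted.

\begin{theorem}\label{ex}
Let $\Omega=\R^N$, $F=0$, $u_0=0$, $n=2$ and $u_1^T=u_2^T=u^T$, and let $\cO$ be bounded. Each of the following situations occurs for some $\alpha_1=\alpha_2>0$, some disjoint open sets $\cO_1,\cO_2$ and some bounded $\rho_i\ge0$ with $\rho_i=1$ on $\cO_i$.
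\begin{itemize}
\item[\rm(a)] The $\cO_i$ are balls. For every $u^T\in L^2(\R^N)$, the leader controls that have a Nash equilibrium form a proper closed affine subspace of $L^2(\cO\times(0,T))$. For each of these controls, the final states of its equilibria contain a line.
\item[\rm(b)] The $\cO_i$ have infinite measure, and for some $u^T\in L^2(\R^N)$ no leader control has a Nash equilibrium.
\end{itemize}
\end{theorem}

\begin{remark}
In case (a) the hypothesis of \cite[Theorem 1.1]{JM} fails for every $f$, while Theorem \ref{main} applies. This example also explains the form of Theorem \ref{main}: in general one cannot ask that every $f$ have an equilibrium, nor that all equilibria of the chosen $f$ end near $y$. Our results are qualitative, and we give no estimate for the size of $f$.
\end{remark}

The proof uses the freedom that the leader has before time $T$. By acting in many short bursts, the leader can make $(u,\nabla u)$ close in measure to any prescribed measurable field, while the followers play a quasi-equilibrium whose size does not depend on that field. We choose a field that oscillates quickly over a large cube of $\R^{N+1}$. Since $DF$ is bounded, the mean of $D^2F$ over such a cube is small. The nonconvex part of each cost is therefore small after integration, and the quasi-equilibrium is a true equilibrium.

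Several ingredients have well-known antecedents. Smoothing a nonlinearity by an oscillating signal is the principle of dither in control engineering \cite{ZS}. Prescribing a gradient outside a small set is the subject of Alberti's theorem \cite{Al}; we need only an elementary approximate version. Linearization followed by a fixed point argument is the method of Fabre, Puel and Zuazua \cite{FPZ}. For a single control, approximate controllability was extended to gradient terms in \cite{FZ,Z} and to unbounded domains in \cite{TZ,Me}. As in \cite{JM}, the linear theory rests on Fabre's unique continuation theorem \cite{Fa}. We do not use similarity variables or weighted spaces.

Section \ref{s2} introduces the function spaces and the optimality system. Theorem \ref{main} is proved in Section \ref{s3}, and Theorems \ref{uniq} and \ref{ex} in Section \ref{s4}. The Appendix justifies the linear estimates and proves the compactness lemma.

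\section{Function spaces and optimality system}\label{s2}

Put $d=N+1$ and $jv=(v,\nabla v)$. We omit the variables $(x,t)$ in $F$ and its derivatives, and we write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$. Let
\[
V=C([0,T];L^2(\Omega))\cap L^2(0,T;H_0^1(\Omega)),\qquad
\cA=\{A\in L^\infty(Q)^d:\ |A|\le M\text{ a.e.}\}.
\]
With the weak-$*$ topology, $\cA$ is compact, convex and metrizable. For $A=(a,b)\in\cA$, $g\in L^2(Q)$ and $v_0\in L^2(\Omega)$, the problem
\begin{equation}\label{lin}
v_t-\Delta v+A\cdot jv=g\quad\text{in }Q,\qquad v(0)=v_0,
\end{equation}
has a unique weak solution $v\in V$. We denote its evolution operator by $S_A(t,s)$. The following standard estimates hold with $C=C(N,M,T)$; see the Appendix. For $0\le s<s'\le T$,
\begin{equation}\label{energy}
\sup_{s\le t\le s'}\|v(t)\|_2+\|jv\|_{L^2(\Omega\times(s,s'))}\le C\Big(\|v(s)\|_2+\int_s^{s'}\|g(t)\|_2\,dt\Big).
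\end{equation}
If $v_0=0$, then
\begin{equation}\label{reg}
\|jv\|_{L^\infty(0,T;L^2(\Omega))}+\|v_t\|_{L^2(Q)}\le C\|g\|_{L^2(Q)} .
\end{equation}
For $2\le r\le r'\le\infty$, $s<t$ and $\psi\in L^2(\Omega)\cap L^r(\Omega)$,
\begin{equation}\label{ultra}
\|S_A(t,s)\psi\|_{r'}+\|S_A(t,s)^*\psi\|_{r'}\le C(t-s)^{-\frac N2\left(\frac1r-\frac1{r'}\right)}\|\psi\|_r .
\end{equation}
The function $p(t)=S_A(T,t)^*p^T$ belongs to $V$ and solves
\begin{equation}\label{adj}
-p_t-\Delta p+ap-\dv(bp)=0
\end{equation}
with $p(T)=p^T$. If $v$ solves \eqref{lin} with $v_0=0$, then
\begin{equation}\label{dual}
(v(T),p^T)=\iint_Q g\,p .
\end{equation}

The next lemma, proved in the Appendix, supplies the compactness that we need in an unbounded domain.

\begin{lemma}\label{comp}
Let $\omega\subset\Omega$ have finite measure, and let $A_k\wsto A$ in $\cA$.
\begin{itemize}
\item[\rm(a)] Suppose that $g_k\wto g$ in $L^2(Q)$ and that $g_k=g$ outside $\omega\times(0,T)$. Then the solutions of \eqref{lin} with data $(A_k,g_k,v_0)$ converge strongly in $V$ to the solution with data $(A,g,v_0)$.
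\item[\rm(b)] If $p_k^T\wto p^T$ in $L^2(\Omega)$, then $S_{A_k}(T,\cdot)^*p_k^T\to S_A(T,\cdot)^*p^T$ strongly in $L^2(\omega\times(0,T))$.
\end{itemize}
\end{lemma}

Define
\[
\cZ=\Big\{jv:\ v\text{ solves \eqref{lin} with }A\in\cA,\ v_0=0,\ g=\sum_i h_i,\ \|\bh\|_{\cH}\le1\Big\}.
\]
Under (H1), Lemma \ref{comp}(a) shows that $\cZ$ is compact in $L^2(Q)^d$. By \eqref{reg} it is bounded in $L^\infty(0,T;L^2(\Omega))^d$. Also $r\cZ\subset r'\cZ$ for $0\le r\le r'$.

This set contains the effect of every change in the followers' controls. Indeed, let $u=u(f,\bw)$ and $z=u(f,\bw+\bh)-u$, with $\bh\in\cH$. Then $z$ solves \eqref{lin} with zero initial value, source $\sum_ih_i$ and coefficient $\int_0^1DF(ju+\theta jz)\,d\theta\in\cA$. Hence, whatever $f$ and $\bw$ are,
\begin{equation}\label{inZ}
jz\in\|\bh\|_{\cH}\,\cZ .
\end{equation}

The \emph{adjoint states} of $(f,\bw)$ are
\begin{equation}\label{pi}
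p_i(t)=S_{DF(ju)}(T,t)^*\big[\alpha_i\rho_i^2\,(u(T)-u_i^T)\big].
\end{equation}
Let $h\in\cH_i$ and $z=u(f,\bw+h)-u$. Then $z_t-\Delta z+DF(ju)\cdot jz=h-\cR$, where
\begin{equation}\label{rem}
\begin{aligned}
\cR&=F(ju+jz)-F(ju)-DF(ju)\cdot jz\\
&=\int_0^1(1-\theta)\,D^2F(ju+\theta jz)[jz,jz]\,d\theta .
\end{aligned}
\end{equation}
Expanding the squares in \eqref{cost} and using \eqref{dual}, we obtain the exact identity
\begin{equation}\label{exp}
\begin{aligned}
J_i(f,\bw+h)-J_i(f,\bw)={}&\iint_Q(w_i+p_i)h+\frac12\|h\|_{\cH_i}^2\\
&+\frac{\alpha_i}2\|\rho_iz(T)\|_2^2-\iint_Qp_i\cR .
\end{aligned}
\end{equation}
We have $|\cR|\le M\min\{2,|jz|\}\,|jz|$ and $\|jz\|_{L^2(Q)}\le C\|h\|_{\cH_i}$. By the Cauchy--Schwarz inequality and dominated convergence, the last integral in \eqref{exp} is $o(\|h\|_{\cH_i})$ as $h\to0$. So every Nash equilibrium satisfies the optimality condition
\begin{equation}\label{opt}
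w_i=-p_i\chi_{\cO_i},\qquad i=1,\dots,n,
\end{equation}
which characterizes the quasi-equilibria. If $F$ is linear, then $\cR=0$ and \eqref{opt} is equivalent to \eqref{nash}. The derivation of \eqref{exp} and \eqref{opt} does not use (H1).

Finally, we fix two metrics. For measurable $U,U':Q\to\R^d$, let
\[
\dist(U,U')=\iint_Q\min\{1,|U-U'|\}\,e^{-\pi|x|^2}\,dx\,dt .
\]
This distance describes convergence in measure on bounded sets, and
\begin{equation}\label{dist}
\dist(U,U')\le\int_0^T\min\{1,\|U(t)-U'(t)\|_2\}\,dt .
\end{equation}
Functions on $\Omega$ are regarded as functions on $Q$ that do not depend on $t$. Next, let $(\psi_l)_{l\ge1}$ be dense in the unit ball of $L^1(Q)$, and put
\[
\|G\|_*=\sum_{l\ge1}2^{-l}\Big|\iint_QG\psi_l\Big|\le\|G\|_{L^\infty(Q)} .
\]
This norm induces the weak-$*$ topology on bounded subsets of $L^\infty(Q)$.

\section{Approximate controllability}\label{s3}

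Throughout this section we assume (H1)--(H3), and we set $q=2$ if $F$ is linear. Let $X=L^2(\Omega)\cap L^q(\Omega)$, with norm $\|\cdot\|_2+\|\cdot\|_q$. We first construct quasi-equilibria whose states follow a prescribed field. We then choose the field and prove Theorem \ref{main}.

We use the following unique continuation result of Fabre \cite{Fa}, in the form in which it is applied in \cite{FZ,JM}; see also \cite{KT}.

\begin{proposition}\label{ucp}
Let $a,b$ be bounded and let $I\subset(0,T)$ be an open interval. If $p\in L^2(I;H^1_{\rm loc}(\Omega))$ solves \eqref{adj} in $\Omega\times I$ and vanishes in $\cO\times I$, then $p=0$ in $\Omega\times I$.
\end{proposition}

\begin{lemma}\label{select}
Let $\cW\subset\cH$ be weakly compact, endowed with the weak topology. Let $0=t_0<s_1<t_1<\dots<s_m<t_m=T$, let $y_1,\dots,y_m\in L^2(\Omega)$ and let $\mu>0$. There is a continuous map $\Gamma$ from $\cA\times\cW$ into a finite-dimensional subspace of $C_c^\infty\big(\cO\times\bigcup_l(t_{l-1},s_l)\big)$ such that, for all $(A,\bw)\in\cA\times\cW$, the solution of
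\begin{equation}\label{linG}
v_t-\Delta v+A\cdot jv=\Gamma(A,\bw)+\sum_iw_i,\qquad v(0)=u_0,
\end{equation}
satisfies $\|v(s_l)-y_l\|_2<\mu$ for $l=1,\dots,m$.
\end{lemma}

\begin{proof}
Fix $(A,\bw)$ and put $I_l=(t_{l-1},s_l)$. The vectors $\int_{I_l}S_A(s_l,t)f(t)\,dt$, with $f\in C_c^\infty(\cO\times I_l)$, are dense in $L^2(\Omega)$. Indeed, if $\zeta$ is orthogonal to all of them, then $p(t)=S_A(s_l,t)^*\zeta$ vanishes in $\cO\times I_l$. By Proposition \ref{ucp} and continuity in time, $\zeta=p(s_l)=0$. Choosing the control successively on $I_1,\dots,I_m$, we find one $f$ for which all $m$ inequalities hold.

By Lemma \ref{comp}(a), the same $f$ works in an open neighbourhood of $(A,\bw)$. Cover the compact metrizable space $\cA\times\cW$ by finitely many such neighbourhoods, with controls $f_\nu$, and let $(\theta_\nu)$ be a subordinate continuous partition of unity. For fixed $(A,\bw)$ the controls that satisfy the $m$ inequalities form a convex set. Hence $\Gamma=\sum_\nu\theta_\nu f_\nu$ has the required property.
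\end{proof}

In the next statement it is essential that $R$ does not depend on $\Phi$ or $\delta$.

\begin{proposition}\label{track}
For every $y\in C_c^\infty(\Omega)$ there is a constant $R$ with the following property. Given $\ve,\delta>0$ and a measurable field $\Phi:\Omega\to\R^d$, there are $f\in C_c^\infty(\cO\times(0,T))$ and $\bw\in\cH$ whose state and adjoint states satisfy \eqref{opt} and
\[
\|u(T)-y\|_2<\ve,\qquad \dist(ju,\Phi)<\delta,\qquad \max_i\|p_i(T)\|_X\le R .
\]
\end{proposition}

\begin{proof}
We proceed in three steps.

\smallskip
\noindent\textbf{Step 1.} There is $\phi\in C_c^\infty(\Omega)$ with $\dist(j\phi,\Phi)<\delta/2$.

By approximation in measure, it suffices to consider a field that takes constant values $(c_\nu,\xi_\nu)\in\R\times\R^N$ on finitely many disjoint open cubes $D_\nu\subset\Omega$, with centres $x_\nu$, and vanishes elsewhere. After subdividing the cubes, the quantities $\sup_{x\in D_\nu}|\xi_\nu\cdot(x-x_\nu)|$ are as small as we wish. We then take
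\[
\phi(x)=\sum_\nu\eta_\nu(x)\big(c_\nu+\xi_\nu\cdot(x-x_\nu)\big),
\]
where $\eta_\nu\in C_c^\infty(D_\nu)$ equals $1$ on a concentric cube that fills almost all of $D_\nu$.

\smallskip
\noindent\textbf{Step 2.} We treat the linear equations. By \eqref{ultra} there is $C_0$ such that, for all $A\in\cA$ and $s<t$,
\begin{gather*}
\|S_A(t,s)\|_{X\to X}\le C_0,\qquad \|S_A(t,s)^*\|_{X\to X}\le C_0,\\
\|S_A(t,s)\|_{L^2\to X}\le C_0(t-s)^{-N/4}.
\end{gather*}
Set
\begin{gather*}
R=\max_i\ \alpha_i\|\rho_i\|_\infty^2\big(C_0\|y\|_X+1+\|u_i^T\|_X\big),\\
\cW=\{\bw\in\cH:\ \|w_i(t)\|_X\le C_0R\ \text{ for a.e. }t\text{ and all }i\}.
\end{gather*}
The set $\cW$ is convex and bounded, and it is closed by Fatou's lemma. So it is weakly compact.

For an integer $m\ge2$, apply Lemma \ref{select} with
\begin{gather*}
\tau=T/m,\qquad t_l=l\tau,\qquad s_l=t_{l-1}+\tau/m,\qquad \mu=\tau^{1+N/4},\\
y_1=\dots=y_{m-1}=\phi,\qquad y_m=y .
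\end{gather*}
Let $(A,\bw)\in\cA\times\cW$ and let $v$ solve \eqref{linG}. The leader is inactive on $(s_l,t_l)$, so on that interval $v-y_l$ solves the equation in \eqref{lin} with source $\sum_iw_i+\Delta y_l-A\cdot jy_l$. This source is bounded in $L^2(\Omega)$, uniformly in $t,l,m,A,\bw$. By \eqref{energy},
\begin{equation}\label{coast}
\|v(t_l)-y_l\|_2+\|jv-jy_l\|_{L^2(\Omega\times(s_l,t_l))}\le C_1\tau ,
\end{equation}
with $C_1$ independent of $l,m,A,\bw$. The intervals $(t_{l-1},s_l)$ have total length $\tau$, and $(s_m,T)$ has length less than $\tau$. Hence \eqref{dist} and \eqref{coast} give
\[
\dist(jv,j\phi)\le2\tau+m\sqrt\tau\,C_1\tau=2\tau+C_1T\sqrt\tau .
\]
Moreover,
\[
v(T)=S_A(T,s_m)y+S_A(T,s_m)\big(v(s_m)-y\big)+\sum_i\int_{s_m}^TS_A(T,t)w_i(t)\,dt .
\]
Since $\tau/2\le T-s_m\le\tau$, it follows that
\[
\|v(T)\|_X\le C_0\|y\|_X+2^{N/4}C_0\tau+nC_0^2R\,\tau .
\]
We can therefore fix $m$ so large that, for all $(A,\bw)\in\cA\times\cW$,
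\begin{equation}\label{three}
\|v(T)-y\|_2<\ve,\qquad\dist(jv,\Phi)<\delta,\qquad\|v(T)\|_X\le C_0\|y\|_X+1 .
\end{equation}

\smallskip
\noindent\textbf{Step 3.} With $v$ the solution of \eqref{linG}, define $\Theta(A,\bw)=(\widehat A,\widehat\bw)$ by
\[
\widehat A=\int_0^1DF(\theta jv)\,d\theta,\qquad
\widehat w_i(t)=-\chi_{\cO_i}S_{DF(jv)}(T,t)^*\big[\alpha_i\rho_i^2(v(T)-u_i^T)\big].
\]
By \eqref{three}, the function in square brackets has norm at most $R$ in $X$. So $\Theta$ maps $\cA\times\cW$ into itself.

The map $\Theta$ is continuous. Indeed, let $(A_k,\bw_k)\to(A,\bw)$. The controls $\Gamma(A_k,\bw_k)$ converge and are supported in a fixed compact set, so Lemma \ref{comp}(a) gives $v_k\to v$ in $V$. Since $DF$ is bounded and Lipschitz in $\sigma$, we get $\widehat A_k\wsto\widehat A$ and $DF(jv_k)\wsto DF(jv)$. Lemma \ref{comp}(b) then gives $\widehat\bw_k\to\widehat\bw$.

By the Schauder--Tychonoff theorem, $\Theta$ has a fixed point $(A,\bw)$. There $A\cdot jv=F(jv)$, because $F(0)=0$. Thus $v=u(f,\bw)$ with $f=\Gamma(A,\bw)$, and the equality $\bw=\widehat\bw$ is \eqref{opt}. The remaining assertions follow from \eqref{three}.
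\end{proof}

We now choose $\Phi$. Let $\cG$ be a finite family of bounded functions on $Q\times\R^d$, each of the form
\begin{equation}\label{family}
G=\frac{\partial H}{\partial\sigma_\nu},\quad\text{with $H$ bounded, measurable in $(x,t)$ and $C^1$ in $\sigma$.}
\end{equation}
Here $H$ and $\nu$ may depend on $G$. By (H2), the entries of $D^2F$ are of this form.

\begin{lemma}\label{average}
Let $\cZ'\subset L^2(Q)^d$ be compact and let $\eta>0$. There are a measurable $\Phi:\Omega\to\R^d$ and $\delta>0$ such that
\[
\|G(U+Z)\|_*<\eta\qquad\text{whenever }G\in\cG,\ Z\in\cZ'\text{ and }\dist(U,\Phi)<\delta .
\]
\end{lemma}

\begin{proof}
Let $\cC=[0,\Lambda]^d$ and
\[
\overline G(x,t,\zeta)=\Lambda^{-d}\int_{\cC}G(x,t,\sigma+\zeta)\,d\sigma .
\]
Integrating first in $\sigma_\nu$ gives $|\overline G|\le2\Lambda^{-1}\sup|H|$. Fix $\Lambda$ so that $\sup|\overline G|<\eta$ for all $G\in\cG$.

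Let $\Psi:\R\to\cC$ be a $1$-periodic Borel map that carries Lebesgue measure on $[0,1)$ to normalized Lebesgue measure on $\cC$. For example, distribute the binary digits of the argument cyclically among the $d$ coordinates and multiply by $\Lambda$. Put $\Phi_k(x)=\Psi(kx_1)$. For every $\Xi\in L^1(Q;C(\cC))$,
\begin{equation}\label{RL}
\iint_Q\Xi(x,t,\Phi_k(x))\,dx\,dt\longrightarrow\Lambda^{-d}\iint_Q\int_{\cC}\Xi(x,t,\sigma)\,d\sigma\,dx\,dt .
\end{equation}
For $\Xi=\psi(x,t)\gamma(\sigma)$ this is the Riemann--Lebesgue lemma for the periodic function $\gamma\circ\Psi$. The general case follows because finite sums of such products are dense.

We claim that $\Phi=\Phi_k$ and $\delta=1/k$ work for some $k$. Otherwise, along a subsequence, there are a fixed $G\in\cG$, fields $U_k$ and elements $Z_k\in\cZ'$ such that
\[
\|G(U_k+Z_k)\|_*\ge\eta,\qquad U_k-\Phi_k\to0\ \text{ a.e.},\qquad Z_k\to Z\ \text{ a.e.}
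\]
The values of $\Phi_k$ lie in $\cC$, and each $G(x,t,\cdot)$ is uniformly continuous on bounded sets. Hence $G(U_k+Z_k)-G(\Phi_k+Z)\to0$ boundedly and almost everywhere. Applying \eqref{RL} to $\Xi=\psi(x,t)\,G(x,t,\sigma+Z(x,t))$, with $\psi\in L^1(Q)$, we conclude that $G(U_k+Z_k)\wsto\overline G(Z)$. This contradicts $\|\overline G(Z)\|_*<\eta$.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem \ref{main}]
By density we may assume that $y\in C_c^\infty(\Omega)$. Fix a finite family $\cG$ as in \eqref{family} that contains the entries of $D^2F$. For each integer $k\ge1$, apply Lemma \ref{average} with $\cZ'=k\cZ$ and $\eta=1/k$. Then apply Proposition \ref{track} with the resulting $\Phi$ and $\delta$. We obtain controls $(f_k,\bw_k)$, states $u_k$ and adjoint states $p_{i,k}$ such that
\begin{gather}
w_{i,k}=-p_{i,k}\chi_{\cO_i},\qquad\|u_k(T)-y\|_2<\ve,\qquad\|p_{i,k}(T)\|_X\le R,\label{seq1}\\
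\|G(ju_k+Z)\|_*<1/k\qquad\text{for all }G\in\cG,\ Z\in k\cZ .\label{seq2}
\end{gather}
We show in two steps that $(f_k,\bw_k)$ satisfies \eqref{strict} for all large $k$.

\smallskip
\noindent\textbf{Step 1.} For every $r>0$,
\begin{equation}\label{beta}
\beta_k(r):=\max_i\ \sup_{Z\in r\cZ}\ \sup_{Z',Z''\in\cZ}\Big|\iint_Qp_{i,k}\,D^2F(ju_k+Z)[Z',Z'']\Big|\longrightarrow0
\end{equation}
as $k\to\infty$.

This is trivial if $F$ is linear. Otherwise $\gamma=N/(2q)<1$, and \eqref{ultra} and \eqref{seq1} give
\begin{equation}\label{pinf}
\|p_{i,k}(t)\|_\infty\le CR\,(T-t)^{-\gamma}.
\end{equation}
Recall that $\cZ$ is bounded in $L^\infty(0,T;L^2(\Omega))^d$. For $T'<T$, the part of the integral in \eqref{beta} over $\Omega\times(T',T)$ is therefore at most a constant times $(T-T')^{1-\gamma}$, uniformly in $k,Z,Z',Z''$. So it suffices to prove \eqref{beta} with $Q$ replaced by $Q'=\Omega\times(0,T')$, for each fixed $T'<T$.

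Suppose that this fails. Then along a subsequence there are a fixed $i$ and elements $Z_k\in r\cZ$ and $Z_k',Z_k''\in\cZ$ for which the integrals over $Q'$ stay away from zero. After a further extraction, $Z_k'$ and $Z_k''$ converge in $L^2(Q)^d$, the coefficients $DF(ju_k)$ converge in $\cA$, and $p_{i,k}(T)$ converges weakly in $L^2(\Omega)$. By Lemma \ref{comp}(b), $p_{i,k}$ converges in $L^2$ on bounded subsets of $Q$, and we may assume that it converges almost everywhere. By \eqref{pinf} it is uniformly bounded in $Q'$. Hence $p_{i,k}\,Z_k'\otimes Z_k''$ converges strongly in $L^1(Q')$. On the other hand, $D^2F(ju_k+Z_k)\wsto0$ by \eqref{seq2}. So the integrals tend to zero, a contradiction.

\smallskip
\noindent\textbf{Step 2.} Let $h\in\cH_i$, and let $z$ and $\cR$ be as in \eqref{rem}, with $(f,\bw)=(f_k,\bw_k)$. By \eqref{exp} and \eqref{seq1},
\begin{equation}\label{lower}
J_i(f_k,\bw_k+h)-J_i(f_k,\bw_k)\ge\frac12\|h\|_{\cH_i}^2-\Big|\iint_Qp_{i,k}\cR\Big| .
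\end{equation}
Since $|\cR|\le2M|jz|$ and the $p_{i,k}$ are bounded in $L^2(Q)$, the last term is at most $C_2\|h\|_{\cH_i}$, with $C_2>0$ independent of $i,k,h$. Put $r=4C_2$. If $\|h\|_{\cH_i}\ge r$, this term is at most $\frac14\|h\|_{\cH_i}^2$. If $\|h\|_{\cH_i}\le r$, then \eqref{inZ}, \eqref{rem} and the definition of $\beta_k$ give
\[
\Big|\iint_Qp_{i,k}\cR\Big|\le\frac12\beta_k(r)\|h\|_{\cH_i}^2 .
\]
By Step 1, $\beta_k(r)\le1/2$ for all large $k$. For these $k$, inequality \eqref{lower} yields \eqref{strict} for every $i$ and every $h\in\cH_i$. Together with \eqref{seq1}, this proves the theorem.
\end{proof}

\section{Uniqueness and nonexistence of Nash equilibria}\label{s4}

We begin with the linear game, in which $F=A_0\cdot\sigma$. Increasing $M$ if necessary, we assume that $A_0\in\cA$. Define
\[
L_ih=\int_0^TS_{A_0}(T,t)h(t)\,dt\quad(h\in\cH_i),\qquad K=\sum_{i=1}^n\alpha_iL_iL_i^*\rho_i^2 ,
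\]
where $\rho_i^2$ acts by multiplication, and define $L_0$ on $L^2(\cO\times(0,T))$ by the same integral. Then $(L_i^*\zeta)(t)=\chi_{\cO_i}S_{A_0}(T,t)^*\zeta$. By \eqref{opt}, the map $\bw\mapsto z=u(T)$ is a bijection from the Nash equilibria for $f$ onto the solutions of
\begin{equation}\label{fred}
(I+K)z=S_{A_0}(T,0)u_0+L_0f+\sum_i\alpha_iL_iL_i^*(\rho_i^2u_i^T).
\end{equation}
Its inverse is given by $w_i=-\alpha_iL_i^*\big(\rho_i^2(z-u_i^T)\big)$. This description does not require (H1). In particular, the weights are resonant exactly when $\ker(I+K)\ne\{0\}$.

Under (H1), the operators $L_1,\dots,L_n$ are compact by Lemma \ref{comp}(a), and so is $K$. By the Fredholm alternative, nonresonance then means that in the linear game every $f$ has exactly one equilibrium. This is the hypothesis made in \cite{JM}.

\begin{proof}[Proof of Theorem \ref{uniq}]
\textbf{Step 1.} We first study the resonant weights. They form a relatively closed set because invertibility of $I+K$ is an open condition. For $s>0$, the vector $s(\alpha_1,\dots,\alpha_n)$ is resonant exactly when $-1/s$ is an eigenvalue of the compact operator $K$. So each ray from the origin contains at most countably many resonant vectors, and integration in polar coordinates shows that the resonant set has measure zero.

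If all $\rho_i$ equal $\rho$ and $(I+K)z=0$, then taking the inner product with $\rho^2z$ gives
\[
\|\rho z\|_2^2+\sum_i\alpha_i\|L_i^*(\rho^2z)\|_{\cH_i}^2=0 .
\]
Hence $\rho z=0$ and $z=-Kz=0$.

\smallskip
\noindent\textbf{Step 2.} Assume now that the weights are not resonant. The function $F_0=F-A_0\cdot\sigma$ is bounded, so the components of $DF_0=DF-A_0$ have the form \eqref{family}. We include them in the family $\cG$ used to construct the sequence \eqref{seq1}--\eqref{seq2}. It suffices to show that, for large $k$, $\bw_k$ is the only equilibrium for $f_k$.

Suppose that along a subsequence there are other equilibria $\widetilde\bw_k\ne\bw_k$ for $f_k$, with states $\widetilde u_k$ and adjoint states $\widetilde p_{i,k}$. Put
\begin{gather*}
\lambda_k=\|\widetilde\bw_k-\bw_k\|_{\cH},\qquad\bh_k=\frac{\widetilde\bw_k-\bw_k}{\lambda_k},\qquad z_k=\frac{\widetilde u_k-u_k}{\lambda_k},\\
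A_k=DF(ju_k),\qquad\widetilde A_k=DF(j\widetilde u_k),\qquad B_k=\int_0^1DF(ju_k+\theta\lambda_kjz_k)\,d\theta .
\end{gather*}
Then $z_k$ solves \eqref{lin} with coefficient $B_k$, source $\sum_ih_{i,k}$ and zero initial value, so $jz_k\in\cZ$. After an extraction, $\bh_k\wto\bh$ in $\cH$, both $\widetilde A_k$ and $B_k$ converge in $\cA$, and $z_k\to z$ in $V$ by Lemma \ref{comp}(a). We may also assume that $\lambda_k$ is either bounded or tends to infinity. In both cases we prove that $\bh_k\to\bh$ strongly and that $\bh$ is an equilibrium of the homogeneous game. Since then $\|\bh\|_{\cH}=1$, this contradicts nonresonance.

\smallskip
\noindent\textbf{Step 3.} Suppose that $\lambda_k\le r$. Then $\theta\lambda_kjz_k\in r\cZ$ for $0\le\theta\le1$. By \eqref{seq2}, $\widetilde A_k\wsto A_0$ and $B_k\wsto A_0$. In particular $z(T)=\sum_lL_lh_l$.

Let $g\in\cH_i$ with $\|g\|_{\cH_i}\le1$, and let $\zeta$ solve \eqref{lin} with coefficient $\widetilde A_k$, source $g$ and zero initial value. Then $j\zeta\in\cZ$. The function $\zeta$ also solves \eqref{lin} with coefficient $A_k$ and source $g-(\widetilde A_k-A_k)\cdot j\zeta$. Applying \eqref{dual} to both equations and subtracting, we get
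\[
\iint_Q(\widetilde p_{i,k}-p_{i,k})\,g=\lambda_k\big(\alpha_i\rho_i^2z_k(T),\zeta(T)\big)-\iint_Qp_{i,k}\,(\widetilde A_k-A_k)\cdot j\zeta .
\]
By \eqref{opt}, the left-hand side equals $-\lambda_k\iint_Qh_{i,k}\,g$. Furthermore,
\[
(\widetilde A_k-A_k)\cdot j\zeta=\lambda_k\int_0^1D^2F(ju_k+\theta\lambda_kjz_k)[jz_k,j\zeta]\,d\theta .
\]
Dividing by $\lambda_k$ and taking the supremum over $g$, we find
\[
\Big\|h_{i,k}+\chi_{\cO_i}S_{\widetilde A_k}(T,\cdot)^*\big[\alpha_i\rho_i^2z_k(T)\big]\Big\|_{\cH_i}\le\beta_k(r).
\]
By \eqref{beta} and Lemma \ref{comp}(b), $h_{i,k}$ converges strongly, and
\[
h_i=-\alpha_iL_i^*\Big(\rho_i^2\sum_lL_lh_l\Big).
\]
This is \eqref{opt} for the homogeneous game, so $\bh$ is an equilibrium of that game.

\smallskip
\noindent\textbf{Step 4.} Suppose that $\lambda_k\to\infty$. By \eqref{seq1}, $u_k(T)$ and $\bw_k$ are bounded. Hence $\widetilde p_{i,k}(T)/\lambda_k\to\alpha_i\rho_i^2z(T)$ in $L^2(\Omega)$. By \eqref{opt} and Lemma \ref{comp}(b), $\widetilde\bw_k/\lambda_k$ converges strongly. So $\bh_k\to\bh$ strongly.

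Fix $i$ and $g\in\cH_i$, and put $v_k=\big(u(f_k,\widetilde\bw_k+\lambda_kg)-u_k\big)/\lambda_k$. By \eqref{inZ}, $jv_k$ lies in the compact set $(1+\|g\|_{\cH_i})\cZ$. The function $v_k$ solves \eqref{lin} with coefficient $A_0$, zero initial value and source $\sum_lh_{l,k}+g-e_k$, where
\[
e_k=\frac{F_0(ju_k+\lambda_kjv_k)-F_0(ju_k)}{\lambda_k},\qquad|e_k|\le2\min\Big\{M|jv_k|,\ \frac{\sup|F_0|}{\lambda_k}\Big\}.
\]
Compactness and dominated convergence give $e_k\to0$ in $L^2(Q)$. Thus $v_k(T)\to\sum_lL_lh_l+L_ig$. Writing $J_i^0$ for the costs of the homogeneous game, we obtain
\[
\lambda_k^{-2}J_i(f_k,\widetilde\bw_k+\lambda_kg)\longrightarrow J_i^0(\bh+g).
\]
This holds also for $g=0$. The inequalities \eqref{nash} for $\widetilde\bw_k$ therefore pass to the limit and give $J_i^0(\bh)\le J_i^0(\bh+g)$. So $\bh$ is an equilibrium of the homogeneous game, and the proof is complete.
\end{proof}

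\begin{proof}[Proof of Theorem \ref{ex}]
Here $S_{A_0}(T,t)=e^{(T-t)\Delta}$, and \eqref{fred} becomes
\begin{equation}\label{fred0}
(I+K)z=L_0f+Ku^T .
\end{equation}

(a) Write $x'=(-x_1,x_2,\dots,x_N)$. Let $\cO_1$ be the open unit ball centred at $(2,0,\dots,0)$, and let $\cO_2$ be its image under $x\mapsto x'$. For a constant $\kappa>0$ to be chosen, set
\[
\rho_1^2=\chi_{\cO_1}+\kappa\chi_{\cO_2},\qquad\rho_2^2=\chi_{\cO_2}+\kappa\chi_{\cO_1}.
\]
Let $k_s$ be the heat kernel of $\R^N$. Let $P_s$ and $P_s'$ be the integral operators on $L^2(\cO_1)$ with kernels $k_s(x-\xi)$ and $k_s(x-\xi')$, and define
\[
E=\int_0^T(P_s-P_s')P_s'\,ds,\qquad E_1=\int_0^T(P_s-P_s')P_s\,ds .
\]
For $x,\xi\in\cO_1$ we have $k_s(x-\xi)>k_s(x-\xi')>0$. Also $|x-\xi'|\ge2$, so $k_s(x-\xi')$ is bounded uniformly in $s$. Since $k_s$ has integral $1$, the operator $E$ has a bounded, strictly positive kernel.

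By Jentzsch's theorem \cite[Chapter V]{Sch}, the spectral radius of $E$ is a positive, algebraically simple eigenvalue. For large $\kappa$, the operator $E-\kappa^{-1}E_1$ has exactly one eigenvalue $\lambda$ in a small disc centred at that number \cite[Section IV.3]{Ka}. As the operator is real, $\lambda$ is real and positive, and it has a real eigenfunction $\psi\ne0$. Fix such a $\kappa$ and set
\begin{gather*}
\alpha_1=\alpha_2=\alpha=\frac1{\kappa\lambda},\qquad h_1(t)=\alpha\,(\kappa P_{T-t}'-P_{T-t})\psi,\\
h_2(x,t)=-h_1(x',t),\qquad z=L_1h_1+L_2h_2 .
\end{gather*}
The function $z$ is odd in $x_1$, and on $\cO_1$ it equals $\alpha(\kappa E-E_1)\psi=\psi$. Consequently
\[
-\alpha L_1^*(\rho_1^2z)(t)=-\alpha\,(P_{T-t}\psi-\kappa P_{T-t}'\psi)=h_1(t).
\]
By symmetry, $-\alpha L_2^*(\rho_2^2z)=h_2$. Hence $(I+K)z=0$ with $z\ne0$.

By the Fredholm alternative, $Y=\ker(I+K^*)$ has finite positive dimension. Equation \eqref{fred0} is solvable if and only if $\Pi(L_0f+Ku^T)=0$, where $\Pi$ is the orthogonal projection onto $Y$. By Proposition \ref{ucp}, $L_0$ has dense range, so $\Pi L_0$ maps onto $Y$. The controls that have an equilibrium thus form a closed affine subspace of codimension $\dim Y\ge1$. For each of them, any multiple of $z$ can be added to a solution of \eqref{fred0}.

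\smallskip
(b) We keep the objects of part (a). Let $a_m=(10^m,0,\dots,0)$ for $m\ge1$, and consider the game with the same weight $\alpha$ and with
\[
\widehat\cO_i=\bigcup_{m\ge1}(\cO_i+a_m),\qquad\widehat\rho_i=\sum_{m\ge1}\rho_i(\cdot-a_m).
\]
The adjoint of its operator $\widehat K$ is
\[
\widehat K^*=\alpha\sum_{i=1}^2\widehat\rho_i^{\,2}\int_0^Te^{s\Delta}\chi_{\widehat\cO_i}e^{s\Delta}\,ds .
\]
Let $\tau_m\zeta=\zeta(\cdot-a_m)$. As $m\to\infty$, the functions $\widehat\rho_i(\cdot+a_m)$ and $\chi_{\widehat\cO_i}(\cdot+a_m)$ converge boundedly and pointwise to $\rho_i$ and $\chi_{\cO_i}$. Hence $\tau_m^{-1}\widehat K^*\tau_m\to K^*$ strongly. For $\zeta\in Y$ with $\|\zeta\|_2=1$, it follows that $(I+\widehat K^*)\tau_m\zeta\to0$. Since $\cO$ is bounded, we also have
\[
\|L_0^*\tau_m\zeta\|^2=\int_0^T\!\!\int_{\cO-a_m}|e^{s\Delta}\zeta|^2\,dx\,ds\longrightarrow0 .
\]
So the adjoint of the bounded operator $(v,f)\mapsto L_0f-(I+\widehat K)v$ is not bounded below, and this operator does not map onto $L^2(\R^N)$. Choose $u^T$ outside its range. If some $f$ had a Nash equilibrium with final state $z$, then \eqref{fred0} for $\widehat K$ would give $u^T=L_0f-(I+\widehat K)(z-u^T)$, which is impossible.
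\end{proof}

\section{Appendix: Estimates and compactness for the state}\label{s5}

Existence and uniqueness for \eqref{lin} and \eqref{adj}, and the identity \eqref{dual}, belong to the variational theory of parabolic equations in $H_0^1(\Omega)\subset L^2(\Omega)\subset H^{-1}(\Omega)$, which is valid in any open set. Estimate \eqref{energy} follows by testing with $v$ and applying Gronwall's lemma.

By \eqref{energy} with $A=0$ and the Lipschitz continuity of $F$, the contraction principle solves \eqref{state} on time intervals whose length depends only on $N$, $M$ and $T$. Hence \eqref{state} has a unique solution in $V$.

For \eqref{reg}, regard \eqref{lin} as the heat equation with source $\widetilde g=g-A\cdot jv$, which \eqref{energy} bounds in $L^2(Q)$. When $v_0=0$, the spectral theorem for the Dirichlet Laplacian gives
\[
\|\nabla v(t)\|_2^2+\int_0^t\|v_t\|_2^2\,ds\le\int_0^t\|\widetilde g\|_2^2\,ds .
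\]
No regularity of $\partial\Omega$ is involved.

For \eqref{ultra} we use the Gaussian upper bound of Aronson \cite{Ar}; see also Daners \cite{Da}. It states that, under Dirichlet conditions in any domain, $S_A(t,s)$ has a kernel satisfying
\[
0\le k_A(x,t;\xi,s)\le C(t-s)^{-N/2}\exp\Big(-c\,\frac{|x-\xi|^2}{t-s}\Big),\qquad0\le s<t\le T,
\]
where $C,c>0$ depend only on $N$, $M$ and $T$. Young's convolution inequality then gives \eqref{ultra}, both for $S_A(t,s)$ and for its adjoint.

\begin{proof}[Proof of Lemma \ref{comp}]
(a) Let $v_k$ and $v$ be the solutions in question, and put
\[
r_k=g_k-g+(A-A_k)\cdot jv .
\]
Then $r_k\wto0$ in $L^2(Q)$, and $|r_k|\le2M|jv|$ outside $\omega\times(0,T)$. Let $\zeta_k$ solve \eqref{lin} with coefficient $0$, source $r_k$ and zero initial value, and extend it by zero outside $\Omega$. By \eqref{reg}, $\zeta_k\wto0$ in $H^1(\R^N\times(0,T))$. Rellich's theorem gives $\zeta_k\to0$ in $L^2$ on bounded sets. By the Sobolev embedding, $\zeta_k$ is also bounded in $L^r(\R^N\times(0,T))$ for some $r>2$. H\"older's inequality then shows that $\zeta_k\to0$ in $L^2(\omega'\times(0,T))$ for every set $\omega'$ of finite measure.

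Taking $\omega'=\omega\cup\{x\in\Omega:|x|<\ell\}$, we obtain
\[
\limsup_{k\to\infty}\iint_Q|r_k\zeta_k|\le2M\,\sup_k\|\zeta_k\|_{L^2(Q)}\,\|jv\|_{L^2(Q\cap\{|x|\ge\ell\})},
\]
and the right-hand side tends to zero as $\ell\to\infty$. The energy identity
\[
\frac12\|\zeta_k(t)\|_2^2+\int_0^t\|\nabla\zeta_k\|_2^2\,ds=\int_0^t(r_k,\zeta_k)\,ds
\]
now gives $\zeta_k\to0$ in $V$. Finally, $v_k-v-\zeta_k$ solves \eqref{lin} with coefficient $A_k$, source $-A_k\cdot j\zeta_k$ and zero initial value. By \eqref{energy} it tends to zero in $V$.

\smallskip
(b) Let $p_k$ and $p$ be the adjoint solutions, and put $g_k=\chi_\omega(p_k-p)$. This sequence is bounded in $L^2(Q)$. Consider any subsequence along which $g_k\wto g$. Let $v_k$ and $v$ solve \eqref{lin} with data $(A_k,g_k,0)$ and $(A,g,0)$. By part (a) and \eqref{dual},
\[
\|g_k\|_{L^2(Q)}^2=(v_k(T),p_k^T)-\iint_Qg_k\,p\longrightarrow(v(T),p^T)-\iint_Qg\,p=0 .
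\]
Hence the whole sequence $g_k$ tends to zero in $L^2(Q)$.
\end{proof}

\end{document}
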